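# Logarithmic Regret and Fast Convergence to Nash Equilibrium in Every Online Congestion Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an online congestion game, $n$ players repeatedly choose $k$ out of $F$ facilities and receive noisy rewards that depend on the loads. Dong et al. (2023) obtained individual regret $O(kF\sqrt T)$ from semi-bandit feedback, and local convergence to a strict Nash equilibrium from full information. We give a decentralized algorithm that observes only the player's total reward. When all players use it, each has regret $O(\log T)$ in every congestion game, including games with ties and no strict equilibrium. Their policies converge almost surely to a Nash equilibrium at rate $O(t^{-1}\log^2t)$, without a warm start. The regret bound is polynomial in $n$, $F$ and an inverse gap, which is itself polynomial for integer latencies of bounded degree. Against arbitrary opponents, the regret is minimax optimal up to logarithmic factors. A second parameter setting preserves the convergence and has worst-case regret of order $\sqrt{T\log\log T}$. No algorithm that converges in all congestion games can improve this order.

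## 1 Introduction

Drivers choosing roads and devices choosing channels receive a value from each facility that depends on how many others use it. Congestion games describe this interaction (Rosenthal, 1973). When the game is repeated and its rewards are unknown, each player wants low regret, and one also hopes that the players settle at a Nash equilibrium. Since there may be $\binom Fk$ actions, useful guarantees must be polynomial in the number of facilities.

Dong et al. (2023) studied both goals for exponential weights. Their main theorem bounds individual regret by $O(kF\sqrt T)$ under semi-bandit feedback. Their convergence results need full information, a strict equilibrium, and a starting point near it. They left open regret under bandit feedback, and convergence under semi-bandit or bandit feedback.

A natural way to beat $\sqrt T$ is to exploit the gap between the best action and the others at a strict equilibrium. However, even three players on two identical congested links have no strict equilibrium. A player who is indifferent between two actions must keep sampling both, because one may be slightly better. That sampling changes the rewards of everyone else.

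We show that logarithmic regret is nevertheless possible in every congestion game. Each player maintains a *set* of actions and plays a fixed mixture over it. A potential argument shows that these sets can become exactly the best-response sets. The resulting equilibrium may be mixed, but it can be played without estimation error, and only logarithmically many rounds are needed to check the other actions. The players exchange no messages and do not know the horizon, the gaps, or their own number.

## 2 Related works

**Learning in games.** Héliou et al. (2017) proved convergence under bandit feedback in generic potential games. Giannou et al. (2021) gave local rates near strict equilibria. The closest logarithmic guarantee is that of Ito et al. (2025), for two-player zero-sum games with a unique pure equilibrium. Their bound contains a $\sqrt T$ term when the equilibrium is mixed. Muthukumar et al. (2020) exhibited a conflict between optimal regret and convergence to mixed equilibria for a class of algorithms. Our lower bound uses the sequential-testing argument of Farrell (1964).

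**Learning in online congestion games.** Cui et al. (2022) obtained polynomial sample complexity. Panageas et al. (2023) and Dadi et al. (2024) combined regret of order $T^{4/5}$ with a time-averaged Nash gap of order $T^{-1/5}$, under semi-bandit and bandit feedback respectively. Michou et al. (2026) obtained last-iterate rate $t^{-1/3}$ and self-play regret $O(T^{2/3})$ in symmetric games with strictly increasing latencies and observed loads. These bounds are gap-free. Our faster rates depend on the game and do not imply their uniform convergence bounds. Tekin and Liu (2012) obtained logarithmic regret for cooperating users, measured against the optimal allocation.

**Combinatorial bandits and adaptive algorithms.** Under bandit feedback, exponential weights attains regret $O(k\sqrt{FT\log A})$ with $A$ actions (Bubeck et al., 2012). This is optimal in the worst case up to logarithms (Cohen et al., 2017). A single learner can combine adversarial robustness with logarithmic stochastic regret (Zimmert et al., 2019; Zimmert and Seldin, 2021).

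We borrow the $1/2$-Tsallis regularizer and the self-bounding argument from that work. Zhan et al. (2025) analyze its last iterate with a Lyapunov function. We also use testing followed by a robust fallback (Bubeck and Slivkins, 2012), learning around a candidate action (Dann et al., 2023), and experimentation with inertia (Marden et al., 2009).

## 3 Problem Formulation

### 3.1 Congestion game

Player $i\in[n]$ has a set $\mathcal A_i$ of $A_i\ge2$ actions, each consisting of $k$ of the $F$ facilities. The action sets may differ. We identify actions with their indicator vectors.

Facility $f$ has an arbitrary reward function $r^f:[n]\to[0,1]$. If $N_f(a)$ is its load under the joint action $a$, then $r_i(a)=\sum_{f\in a_i}r^f(N_f(a))$. We extend $r_i$ to independent mixed policies by expectation. For fixed $\omega_{-i}$, the function $r_i(\cdot,\omega_{-i})$ is linear in the indicator vector.

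Rosenthal's potential is
$$\Psi(\omega)=\mathbb E_{a\sim\omega}\sum_f\sum_{\ell=1}^{N_f(a)}r^f(\ell)\in[0,nk].$$
A unilateral change of policy changes $\Psi$ and the mover's reward by the same amount.

### 3.2 Nash equilibrium

Let $\mathrm{BR}_i(\omega_{-i})$ be the set of actions maximizing $r_i(\cdot,\omega_{-i})$. A joint policy is a **Nash equilibrium** if each $\omega_i$ is supported on $\mathrm{BR}_i(\omega_{-i})$.

**Definition 3.1 (Gap).** Let $M=2F^2$. Consider the differences $r_i(a,\omega_{-i})-r_i(a',\omega_{-i})$ over all $i$, all $a,a'\in\mathcal A_i$, and all opponents' policies whose probabilities are multiples of $1/M$. The gap $\Delta$ is the minimum of $1$ and the *positive* differences.

There are finitely many differences, so $\Delta>0$ in every game.

**Fact 3.1.** If $B>0$ and every $Br^f$ is a polynomial of degree at most $q$ with integer coefficients, then $\Delta\ge\min\{1,1/(BM^q)\}$.

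Indeed, each moment of a load of order at most $q$ is an integer combination of products of at most $q$ marginal probabilities.

### 3.3 Social welfare

Let $\mathrm{SW}(a)=\sum_ir_i(a)$ and $\mathrm{OPT}=\max_a\mathrm{SW}(a)$. For $\lambda,\mu\ge0$, the game is **$(\lambda,\mu)$-smooth** (Roughgarden, 2009) if some $a^\ast$ satisfies $\sum_ir_i(a_i^\ast,a_{-i})\ge\lambda\mathrm{OPT}-\mu\,\mathrm{SW}(a)$ for all $a$.

### 3.4 Online congestion game

Let $\mathcal H_t$ be the history before the draws of round $t$, including all earlier internal randomness. Given $\mathcal H_t$, the players independently draw $a_i^t\sim\omega_i^t$. Player $i$ observes only a number $R_i^t\in[0,k]$, whose mean given $\mathcal H_t$ and these draws is $r_i(a^t)$. This is **bandit feedback**. Our upper bounds also apply to semi-bandit feedback, by summing the observed facility rewards.

Write $\bar r_i^t=r_i(\cdot,\omega_{-i}^t)$.

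**Definition 3.2 (Individual regret).**
$$\mathrm{Regret}_i(T)=\max_{a\in\mathcal A_i}\mathbb E\sum_{t=1}^T\big(\bar r_i^t(a)-\bar r_i^t(\omega_i^t)\big).$$

This is the expected regret against a fixed comparator that the proof of Dong et al. (2023) bounds.

Throughout, $P$ denotes a polynomial in $n,F,1/\Delta$ with absolute coefficients. It may change between occurrences.

## 4 Algorithm

We describe one player and omit her index. A **flat** is a nonempty set $S\subseteq\mathcal A$ with $S=\mathcal A\cap\operatorname{span}S$. All actions have size $k$, so the coefficients expressing an action through other actions sum to one. In particular, best-response sets are flats.

**Lemma 4.1.** Every flat $S$ carries a distribution $\pi_S$ whose probabilities are multiples of $1/M$, whose support spans $S$, and for which
$$a^\top\Sigma_S^+a\le2F\quad(a\in S),\qquad \Sigma_S=\mathbb E_{b\sim\pi_S}[bb^\top].$$

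*Proof.* The Kiefer–Wolfowitz theorem gives a spanning distribution $w$ with at most $F^2$ atoms for which the bound is $F$ (Lattimore and Szepesvári, 2020, Theorem 21.1). Give each atom mass $\lceil F^2w(a)\rceil/M$, and put the remaining mass on any one atom. Then $\pi_S\ge w/2$. ∎

If $a^t$ is drawn from $\pi_S$, the estimator $\hat r_S(a)=a^\top\Sigma_S^+a^tR^t$ satisfies, conditionally and for $a\in S$,
$$\mathbb E\hat r_S(a)=\bar r^t(a),\qquad|\hat r_S(a)|\le2kF,\qquad\mathbb E\hat r_S(a)^2\le2k^2F.\tag1$$

Let $T_j=2^{20j}$. **Epoch** $j\ge1$ consists of the rounds $T_{j-1}\le t<T_j$. The only parameter is a confidence schedule, either $\delta_j=1/T_j$ or $\delta_j=1/j^2$. The player maintains a flat $S$, called her **anchor**, and a counter $c$.

> **Algorithm 1: CongestHold**
>
> Set $S=\mathcal A$ and $c=1$. Repeat:
> 1. If $c>2^j$, where $j$ is the current epoch, run Fallback until this epoch ends.
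> 2. Set $S\leftarrow\mathrm{Probe}(S,c)$.
> 3. Run $\mathrm{Hold}(S,c)$.
> 4. If test (T3) below fired in epoch $j$, set $c\leftarrow2^j+1$. Otherwise set $c\leftarrow c+1$.

Steps 2 and 3 form **phase** $c$. Such a phase can begin in epoch $j$ only if $c\le2^j$.

**Fallback.** This is a fresh copy of exponential weights tuned to horizon $T_j$, as specified in Appendix B.

**Probe.** Play in windows of $c^4$ rounds. In each round, explore by drawing from $\pi_{\mathcal A}$ with probability $1/c$, and otherwise draw from $\pi_S$. Let $\hat y(a)$ be the window average of $c\,\mathbb I\{\text{explore}\}\hat r_{\mathcal A}(a)$. After each window, stop with probability $1/c$ and return the flat spanned by
$$\{a:\hat y(a)\ge\max_{a'}\hat y(a')-c^{-1/12}\}.$$
If this flat differs from $S$, we say that the player **switches**.

**Hold.** Fix a basis $(b_l)$ of $\operatorname{span}\mathcal A$, consisting of actions, such that every action is $a=\sum_l\alpha_l(a)b_l$ with $|\alpha_l(a)|\le1$. A basis of maximum volume has this property (Awerbuch and Kleinberg, 2008).

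Define $v(a)_{(l,\pm)}=\max\{\pm\alpha_l(a),0\}$. Write $|\cdot|$ for the $\ell_1$ norm of a vector, so that $1\le|v(a)|\le F$. Let $K$ be the convex cone generated by $\{v(a):a\notin S\}$. Discard the coordinates that vanish on $K$, leaving at most $D=2F$.

Start a local clock at $u=u_0=4c^3$, and set $L=(u_0/D)\mathbf 1$. Before each round compute
$$\Phi=\max_{x\in K}\Big\{2\sum_h\sqrt{ux_h}-\langle L,x\rangle\Big\}\tag2$$
and its maximizer $x$. If $S=\mathcal A$, take $x=0$ and $\Phi=0$.

Select coordinate $h=(l,\pm)$ with probability $x_h$ and play $b_l$. With the remaining probability, draw from $\pi_S$. Let $I_h$ and $I_0$ indicate these outcomes. With $\tilde R=R^t/k$, set
$$\hat g_{(l,+)}=\frac{I_0\tilde R}{1-|x|}-1+\frac{I_{(l,+)}(1-\tilde R)}{x_{(l,+)}},\qquad
\hat g_{(l,-)}=\frac{I_0(1-\tilde R)}{1-|x|}-1+\frac{I_{(l,-)}\tilde R}{x_{(l,-)}},$$
$$z^t(a)=\frac{I_0}{1-|x|}\big(\hat r_S(a)-R^t\big)\quad(a\in S).$$
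Then update $L\leftarrow L+\hat g$ and $u\leftarrow u+1$. We put $z^t(a)=0$ for $a\notin S$, and $z^t=x^t=0$ outside holds.

The hold ends as soon as one of the following tests fires. All three are checked after each round $t$, and the first is also checked at the start.

- **(T1)** $\Phi>H_u:=c+\log(u/u_0)$.
- **(T2)** $\sum_{s\in J}z^s(a)>\sqrt{|J|}\,(c+\log t)^4$ for some $a$ and some interval $J$ of the current hold ending at $t$.
- **(T3)** $\sum_{s=T_{j-1}}^tz^s(a)>\Theta_j:=14k\sqrt{FT_j\log(A/\delta_j)}$ for some $a$, where $j$ is the epoch of $t$.

Test (T1) detects an outside action as good as the anchor. Test (T2) detects a broken tie inside the anchor. Test (T3) limits what an adversary can gain from differences too small for (T2).

## 5 Theoretical Results

### 5.1 Logarithmic individual regret in every congestion game

**Theorem 1.** *Run Algorithm 1 under bandit feedback.*

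*(a) If all players use $\delta_j=1/T_j$, then in every congestion game, for all $i$ and $T$,*
$$\mathrm{Regret}_i(T)\le\frac{1296\,nk^3F^3}{\Delta^2}\log(1+T)+P.$$

*(b) Whatever the other players do, for all $T\ge3$,*
$$\mathrm{Regret}_i(T)=\begin{cases}O\big(k\sqrt{FT(\log A_i+\log T)}\big)&\text{if }\delta_j=1/T_j,\\[2pt] O\big(k\sqrt{FT(\log A_i+\log\log T)}\big)&\text{if }\delta_j=1/j^2.\end{cases}$$

Part (a) replaces the $\sqrt T$ of Dong et al. (2023) by $\log T$, with weaker feedback and no added assumption on the game. For the games in Fact 3.1 with fixed degree, the bound is $\mathrm{poly}(n,F,B)\log(1+T)$. For general rewards, $\Delta$ can be very small, and part (b) then gives the useful bound.

Since $\log A_i\le F$, the part of (b) involving $A_i$ is at most $O(kF\sqrt T)$. Theorem 3 shows that an additional growing factor is necessary for convergence.

**Corollary 1.** *Under the conditions of Theorem 1(a), a $(\lambda,\mu)$-smooth game satisfies*
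$$\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{SW}(a^t)\ge\frac{\lambda}{1+\mu}\mathrm{OPT}-\frac{P\log(1+T)}{(1+\mu)T}.$$

*Proof.* Sum the regret bounds against the actions $a_i^\ast$, apply smoothness, and rearrange. ∎

**Technical highlight of Theorem 1.** Write $\pi=(\pi_{S_1},\dots,\pi_{S_n})$. Call a profile of flats **stable** if $S_i=\mathrm{BR}_i(\pi_{-i})$ for every $i$. Then $\pi$ is a Nash equilibrium, and every action outside $S_i$ loses at least $\Delta$. The next lemma shows that stable profiles always exist.

**Lemma 5.1.** Let
$$\Gamma=\frac{FM}{\Delta}\Psi(\pi)+\sum_i\dim\operatorname{span}S_i\in[0,G],\qquad G=nF(kM/\Delta+1).$$

(a) If $S_i\ne\mathrm{BR}_i(\pi_{-i})$, replacing $S_i$ by $\mathrm{BR}_i(\pi_{-i})$ increases $\Gamma$ by at least $1$.

(b) If $r_i(\cdot,\pi_{-i})$ is not constant on $S_i$, its maximum on $S_i$ is at least $r_i(\pi)+\Delta/M$.

*Proof.* (a) If $S_i$ is strictly contained in the best-response set, then $\Psi$ is unchanged and the dimension increases. Otherwise, some atom of $\pi_{S_i}$ is not a best response, because the atoms span $S_i$. That atom loses at least $\Delta$ and has mass at least $1/M$. Thus $\Psi$ increases by at least $\Delta/M$, while the dimension falls by at most $F-1$.

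(b) The function is not constant on the atoms either. Hence some atom is at least $\Delta$ below the maximum. ∎

### 5.2 Fast convergence to Nash equilibrium

**Theorem 2.** *Suppose all players run Algorithm 1 with either schedule. In every congestion game, almost surely, there is a Nash equilibrium $\omega^\ast$ such that for every $i$,*
$$\limsup_{t\to\infty}\frac{t\,\|\omega_i^t-\omega_i^\ast\|_1}{\log^2t}\le2,\qquad
\limsup_{T\to\infty}\frac{\sum_{t\le T}\|\omega_i^t-\omega_i^\ast\|_1}{\log T}\le\frac{1296\,k^2F^3}{\Delta^2}.$$
*Consequently, $\sum_{t\le T}\max_{i,a}\big(\bar r_i^t(a)-\bar r_i^t(\omega_i^t)\big)=O(\log T)$ almost surely.*

The last statement holds along individual runs and allows the comparator to change in every round.

**Technical challenge.** One player's probe can break another's ties and cause further probes. We must show that this process stops. Let $C_\infty$ be the supremum of all counters.

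**Lemma 5.2.** For $2^j\ge P$,
$$\mathbb P(C_\infty>2^j)\le e^{-2^{j/2}/P}+n\sum_{l\ge j}\delta_l.$$

Put $p_i^t=1/c$ during a probe and $p_i^t=2\sqrt{c/u}$ during a hold. Lemma A.1 shows that this bounds the probability of exploring. A round is **calm** if all players are holding, their anchors are stable, and $k\sum_ip_i^t\le\Delta/4$. Let $\sigma$ be the first round from which every round is calm.

**Lemma 5.3.** For integers $W\ge P$,
$$\mathbb P\big(\sigma>2^{4W^2}\big)\le\mathbb P\big(C_\infty>W/(4n)\big)+e^{-W/P}.$$

A player who rarely explores is slow to notice a better action, and this bound allows $\sigma$ to be exponentially large. The additive term in Theorem 1 is still polynomial. The delay is paid for by the advantage the anchor has already earned, and the remaining costs depend on $\sigma$ only through $\log\sigma$.

### 5.3 Optimality of the rates

Let $k=1$ and $F=2$. Let the rewards be independent Bernoulli variables with means $1/2$ and $1/2+\theta$ at every load. For an algorithm that does not know the horizon, let $\mathcal R(T)$ be the supremum of its regret over $|\theta|\le1/4$.

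**Theorem 3.** *(a) If the player's policy converges with positive probability when $\theta=0$, then*
$$\limsup_{T\to\infty}\frac{\mathcal R(T)}{\sqrt{T\log\log T}}>0.$$
*(b) Suppose $\mathcal R(T)=O(T^\beta)$ for some $\beta<1$. When $\theta=-1/4$, the regret is $\Omega(\log T)$, and almost surely $\sum_{t\le T}\|\omega_i^t-\omega_i^\ast\|_1$ is not $o(\log T)$.*

Thus $\sqrt{T\log\log T}$ is the optimal worst-case order among algorithms that converge in all congestion games. Part (b) rules out a last-iterate rate $o(1/t)$. In particular, no such algorithm can reproduce the nearly exponential full-information rate of Dong et al. (2023) under bandit or semi-bandit feedback.

## 6 Conclusion

Bandit feedback suffices for logarithmic individual regret and almost sure convergence at rate $\tilde O(1/t)$ in every congestion game, together with nearly minimax regret against arbitrary opponents.

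Several limitations remain. The polynomial $P$ has high degree, our bound on the settling time is exponential, and we do not claim a computationally efficient implementation. We also leave open whether one algorithm can have both logarithmic expected regret in every game and worst-case regret of order $\sqrt{T\log\log T}$.

# Appendix

## A Properties of Hold

This section makes no assumption on the opponents. One-round expectations are conditional on $\mathcal H_t$.

Let $g=\mathbb E\hat g$. Then $g_{(l,\pm)}=\pm(\bar r^t(\pi_S)-\bar r^t(b_l))/k$. Since $\sum_l\alpha_l(a)=1$,
$$k\langle g,v(a)\rangle=\bar r^t(\pi_S)-\bar r^t(a)\qquad(a\notin S).\tag3$$
Also, $\hat g_h=\xi_h+\zeta_h/x_h$ with $|\xi_h|\le1$ and $0\le\zeta_h\le I_h$, because $|x|\le1/2$ by part (a) below. Writing $\bar z^t=\mathbb Ez^t$, (1) gives, for $a\in S$,
$$\bar z^t(a)=\bar r^t(a)-\bar r^t(\pi_S),\qquad|z^t(a)|\le6kF,\qquad\mathbb Ez^t(a)^2\le12k^2F.\tag4$$

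Set $\gamma=\Delta/(2kF)$ and $\eta=\gamma/(40D)$. Call a round **favorable** if $\langle g,y\rangle\ge\gamma|y|$ for all $y\in K$.

**Lemma A.1.**

(a) Initially $\Phi\le D^2$. At all times, including after the last update, $\langle L,v(a)\rangle>0$ for $a\notin S$. In every round played,
$$\langle L,v(a)\rangle\ge u/H_u,\qquad|x|\le H_u^2/u\le\min\{1/2,\,2\sqrt{c/u}\}.$$

(b) In a favorable round, the updated potential $\Phi'$ satisfies
$$\gamma|x|\le2(\Phi-\Phi'+\chi)+\frac{81D}{\gamma u},$$
where $\mathbb E\chi=0$ and $\mathbb E\chi^2\le19|x|$.

(c) Suppose the current clock and potential are $u_1$ and $\Phi_1$, and let $u_2\ge u_1$. The probability that (T1) fires at a clock value at least $u_2$, with all intervening rounds favorable, is at most
$$e^{-\eta H_{u_2}}\big(e^{\eta\Phi_1}+2\log u_2+4/\eta\big).$$

*Proof.* (a) We use $\max_{y\ge0}(2\sqrt{uy}-dy)=u/d$ for $d>0$. Enlarging $K$ to the orthant gives the initial bound.

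While $L$ is positive on the generators of $K$, the maximizer in (2) exists and has positive coordinates. Put $d_h=\sqrt{u/x_h}$. Optimality gives $\langle L,y\rangle\ge\langle d,y\rangle$ on $K$, with equality at $x$. Hence
$$\Phi=\sum_h\sqrt{ux_h}=\sum_h\frac u{d_h},\qquad u|x|\le\Phi^2\le Du|x|.\tag5$$
A round is played only if $\Phi\le H_u$. Then $d_h\ge u/H_u$ and $|x|\le H_u^2/u$. With $s=u/u_0\ge1$, the remaining bounds on $|x|$ follow from
$$H_u^2\le c^2(1+\log s)^2\le c^2\min\{2s,4\sqrt s\}.$$
In particular, $d_h\ge2$. Since $\hat g_h\ge-1$, we have $d_h+\hat g_h\ge d_h/2$. So the update preserves positivity on the generators.

(b) Using $\langle L,y\rangle\ge\langle d,y\rangle$ and enlarging $K$ again,
$$\Phi'\le\sum_h\frac{u+1}{d_h+\hat g_h}=\Big(1+\frac1u\Big)(\Phi+Z),$$
where
$$Z=-\sum_h\frac{x_h\hat g_hd_h}{d_h+\hat g_h}=-\langle\hat g,x\rangle+\sum_h\frac{x_h\hat g_h^2}{d_h+\hat g_h}.$$
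The first expression gives $|Z|\le2(|x|+\sum_hI_h)\le3$ and $\mathbb E|Z|\le4|x|$. Thus $\mathbb EZ^2\le12|x|$. Since $\mathbb E[x_h\hat g_h^2]\le3$, the second gives $\mathbb EZ\le-\gamma|x|+6\Phi/u$.

Set $\chi=(1+1/u)(Z-\mathbb EZ)$. As $u\ge4$, it has the stated variance, and
$$\Phi'-\Phi\le9\Phi/u-\gamma|x|+\chi.$$
By (5),
$$\frac{9\Phi}u-\frac{\gamma|x|}2\le\frac1u\Big(9\Phi-\frac{\gamma\Phi^2}{2D}\Big)\le\frac{81D}{2\gamma u}.$$
This proves (b).

(c) Apply $e^y\le1+y+y^2$ for $y\le1$, and use $19\eta\le\gamma/2$. In a favorable round, with $w=\eta\Phi$,
$$\mathbb Ee^{\eta\Phi'}\le e^w\exp\Big(\eta\Big(\frac{9\Phi}u-\frac{\gamma|x|}2\Big)\Big)\le e^w\exp\Big(\frac{9w-20w^2}u\Big)\le e^w+\frac2u.$$
For the last step, the exponent is positive only when $w<9/20$, and it never exceeds $81/(80u)$.

Let $U_u$ be $e^{\eta\Phi}$ at clock $u$ if the hold reaches that clock and all rounds since $u_1$ were favorable. Otherwise let $U_u=0$. Then $\mathbb EU_{u_2}\le e^{\eta\Phi_1}+2\log u_2$. Moreover,
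$$U_ue^{-\eta H_u}+2\sum_{s\ge u}e^{-\eta H_s}/s$$
is a nonnegative supermartingale, whose second term is at most $4e^{-\eta H_u}/\eta$. On the event in question it exceeds $1$ at some $u\ge u_2$. The maximal inequality completes the proof. ∎

By part (a), a hold with counter $c$ satisfies, up to round $t$,
$$\sum_s|x^s|\le(c+\log t)^2\log(1+t).\tag6$$

## B Proof of Theorem 1(b)

**Fallback.** We use the method of Bubeck et al. (2012). Put $\beta=\sqrt{\log A/(k^2FT_j)}$ and $\nu=2\beta kF$. If $\nu>1/2$, play arbitrarily; then $kT_j\le4k\sqrt{FT_j\log A}$.

Otherwise, play $\omega=(1-\nu)w+\nu\pi_{\mathcal A}$. Here $w(a)$ is proportional to $\exp(\beta\sum\hat r(a))$, summed over the earlier rounds of this call, and
$$\hat r(a)=a^\top\big(\mathbb E_{b\sim\omega}bb^\top\big)^+a^tR^t.$$
This estimator is unbiased, $|\beta\hat r(a)|\le1$, and $\sum_aw(a)\mathbb E\hat r(a)^2\le2k^2F$. The exponential-weights inequality bounds the expected regret of any prefix by
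$$\frac{\log A}\beta+2\beta k^2FT_j+\nu kT_j=5k\sqrt{FT_j\log A}.$$

**Decomposition.** Fix a comparator $a$. A probe with counter $c$ has expected length $c^5$. A hold round costs at most $\bar r^t(a)-\bar r^t(\pi_S)+k|x^t|$.

If $a\in S$, the difference of rewards is $\bar z^t(a)$. If $a\notin S$, then (3) and Lemma A.1(a) bound its expected sum over the hold, truncated at $T$, by
$$k\,\mathbb E\langle L_{\rm start}-L_{\rm end},v(a)\rangle\le ku_0=4kc^3.$$
Therefore the regret against $a$ is at most
$$\begin{aligned}&5k\sum_j\sqrt{FT_j\log A}\;\mathbb P(\text{Fallback starts in epoch }j\text{ by time }T)\\&\quad+5k\sum_cc^5\,\mathbb P(\text{phase }c\text{ starts by time }T)+k\,\mathbb E\sum_{t\le T}|x^t|+\mathbb E\sum_{t\le T}\bar z^t(a).\end{aligned}\tag7$$

Phases started by time $T$ have $c\le2T^{1/20}$. With (6), the two middle terms are $O(k\sqrt T)$.

After (T3) fires, $z^t$ vanishes for the rest of the epoch. Thus every partial sum of $z^t(a)$ from the start of epoch $j$ is at most $\Theta_j+6kF$. The epoch contributes at most $\min\{\Theta_j+6kF,\,kT_j\}\le2\Theta_j$ to the last term. Summing over the epochs with $T_{j-1}\le T$ proves the claim. ∎

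## C Proofs of Lemmas 5.2 and 5.3

From now on, all players run Algorithm 1. Let $\pi^t$ be their anchor mixtures. Let $e_i^t\le p_i^t$ be the exploration probability, equal to $1/c$ in a probe and $|x_i^t|$ in a hold. When nobody is in Fallback, a coupling gives
$$|\bar r_i^t(a)-r_i(a,\pi_{-i}^t)|\le k\sum_{i'\ne i}e_{i'}^t.\tag8$$
By (3), a hold round is favorable if $S_i=\mathrm{BR}_i(\pi_{-i}^t)$ and the right side of (8) is at most $\Delta/4$. In particular, calm rounds are favorable.

### C.1 Noise and broken ties

Let $Y$ be the smallest integer $y\ge1$ with both of the following properties.

- For all $i$, $a$ and intervals $J$ ending at any round $t$,
$$\Big|\sum_{s\in J}\big(z_i^s(a)-\bar z_i^s(a)\big)\Big|\le\sqrt{|J|}\,(y+\log t).$$
- Every probe with counter $c$ has at most $c(c+y)$ windows.

By (4), Azuma–Hoeffding and a union bound, for integers $y\ge P$,
$$\mathbb P(Y>y)\le n2^F\sum_t2t\,e^{-(y+\log t)^2/(72k^2F^2)}+n\sum_ce^{-c-y}\le e^{-y/P}.\tag9$$

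**Lemma C.1.** Suppose nobody is in Fallback during an interval $I$. If $W$ bounds $Y$, $\log\max I$, and all counters during $I$, then $\sum_{t\in I}\max\{\bar z_i^t(a),0\}\le PW^9$.

*Proof.* A probe contributes at most $2W^5$ to $\sum_te_i^t$. By (6), a hold contributes at most $8W^3$. Hence
$$E:=k\sum_{t\in I}\sum_{i'}e_{i'}^t\le10knW^6.$$
Split $I$ into at most $3nW$ intervals $J$, in each of which every player stays in one subroutine call. Only intervals in which $i$ holds contribute.

If $r_i(\cdot,\pi_{-i})$ is constant on $S_i$, then $J$ contributes at most $2E$, by (8). Otherwise, consider the best action in $S_i$, and let $w=|J|-1$. Test (T2) did not fire on the first $w$ rounds of $J$. Lemma 5.1(b) therefore gives
$$w\Delta/M\le2E+\sqrt w\,\big((2W)^4+2W\big).$$
Thus $|J|\le PW^8$, and $J$ contributes at most $k|J|$. ∎

### C.2 Proof of Lemma 5.2

Let $C=2^j\ge P$, and let $\rho$ be the first round in which some counter exceeds $C$. At round $T_{j-1}$, all counters are at most $C/2+1$. Nobody is in Fallback during $[T_{j-1},\rho)$. All rounds considered below lie in this interval.

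Put $\varepsilon=C^{-1/12}/(4nk)$. A round is **loud** if some $p_i^t>\varepsilon$. It is **disturbed** if it is loud or someone switches at its end.

**Step 1: accurate probes return best-response sets.** Call a probe accurate if, in each of its windows, every $\hat y(a)$ is within $c^{-1/12}/4$ of the window average of $\bar r_i^t(a)$. The expected number of windows is $c$. By (1) and Azuma–Hoeffding, the probability of an inaccurate probe is at most
$$2c\,2^Fe^{-c/(128k^2F^2)}.\tag{10}$$

Call a window of player $i$ **dirty** if it contains a loud round, or a round at whose end another player switches. In any other window, $\pi_{-i}$ is fixed, and the error in (8) is at most $c^{-1/12}/4$.

If the probe is accurate, the total error in such a window is at most $c^{-1/12}/2$. If also $c>(2/\Delta)^{12}$, stopping after that window returns exactly $\mathrm{BR}_i(\pi_{-i})$.

**Step 2: few rounds are disturbed.** Choose an integer $c_0\le PC^{1/12}$ exceeding $1/\varepsilon$, $(2/\Delta)^{12}$ and $2n(G+1)$, such that (10) sums to at most $1$ over $c>c_0$.

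Condition on the history at any stopping time $\tau\ge T_{j-1}$, and count events in $[\tau,\rho)$. We truncate this interval at a fixed time so that all expectations are finite. The bounds will not depend on the truncation. Let $Q$ count loud rounds and $N$ count switches.

Only phases with $c\le c_0$ cause loud rounds. Such a probe has expected remaining length at most $c_0^5$, and such a hold causes at most $4c_0^3$ loud rounds. Thus $\mathbb EQ\le5nc_0^6$.

Let $X$ count the probes that began before $\tau$, have $c\le c_0$, or are inaccurate. Then $\mathbb EX\le n(c_0+2)$.

Let $X'$ count the remaining probes that stop after a dirty window. There are at most $n(N+Q)$ dirty windows. A player's stopping coin is independent of the past and of the other players' simultaneous coins, which together determine whether her window is dirty. Hence
$$\mathbb EX'\le\frac n{c_0}\,\mathbb E(N+Q).$$

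A switch not counted by $X+X'$ is the only switch in its round. By Step 1 and Lemma 5.1, it increases $\Gamma$ by at least $1$. Any other round with a switch decreases $\Gamma$ by at most $G$. Therefore
$$N\le(G+1)(1+X+X').$$
Taking expectations and using $c_0\ge2n(G+1)$ gives
$$\mathbb EN\le2(G+1)(1+\mathbb EX)+\mathbb EQ.$$

So the expected number of disturbed rounds after any stopping time is at most $P\sqrt C$. Apply Markov's inequality repeatedly, restarting whenever twice this number have occurred. Except with probability $e^{-\sqrt C/P}$, fewer than $C/4$ rounds are disturbed.

**Step 3: tests (T1) and (T2) do not exhaust the counter.** Suppose $Y\le C$ and fewer than $C/4$ rounds are disturbed. Suppose also that a counter exceeds $C$ without (T3) firing. That player completes phases $C/2+2,\dots,C$ within our interval. One of them contains no disturbed round.

By (10) and Lemma A.1(c) with $u_1=u_2=u_0$, we can exclude an event of probability $e^{-C/P}$ and assume two things about all phases in this range. Their probes are accurate, and (T1) does not fire in a hold whose rounds are all favorable.

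In the undisturbed phase, the anchor is then the best-response set and every hold round is favorable. So (T1) does not fire.

For (T2), consider an interval of $w$ rounds in this hold. A probe of another player, with counter $c'$, contributes at most
$$\min\{w,2C(c')^5\}/c'\le2C^2\sqrt w$$
to her sum of $p^t$ over the interval. A hold contributes at most $4\sqrt{Cw}$. There are at most $nC$ phases in total. By (8) and the definition of $Y$, the statistic in (T2) is at most
$$\sqrt w\,\big(12knC^3+C+\log t\big)\le\sqrt w\,(C/2+\log t)^4.$$
So (T2) does not fire either, a contradiction.

**Step 4: test (T3) is unlikely to fire.** Suppose $Y\le C$, and consider epoch $l\ge j$. Lemma C.1 with $W=2^l$ bounds the partial sums of $\bar z_i^t(a)$ in this epoch, before $\rho$, by $P2^{9l}\le\sqrt{T_l}$.

Freedman's inequality says that a martingale with increments at most $b$ and total conditional variance at most $V$ ever exceeds $\sqrt{2V\ell}+2b\ell/3$ with probability at most $e^{-\ell}$. Use
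$$b=12kF,\qquad V=12k^2FT_l,\qquad\ell=\log(A_i/\delta_l).$$
Since $F\ell\le T_l$, this threshold is at most $13k\sqrt{FT_l\ell}\le\Theta_l-\sqrt{T_l}$. A union bound over actions, players and epochs costs $n\sum_{l\ge j}\delta_l$.

Steps 2–4 and (9) prove the lemma. ∎

### C.3 Proof of Lemma 5.3

Let $s_m=2^{m^2}$ and $\mathcal G=\{C_\infty\le W/(4n),\ Y\le W\}$. On $\mathcal G$, there are fewer than $W$ subroutine calls in total. So for some $m\in[W,2W)$, every player stays in one call throughout $[s_m,s_{m+1}]$. These calls are holds: all Fallback calls end before $W^{20}$, and probes last at most $2W^6$ rounds.

Fix $m$ and put $t_1=2s_m$. Let $\mathcal E_m\in\mathcal H_{t_1}$ be the event that, at round $t_1$, every player is in a hold with counter at most $W$ that has run since round $s_m$. Let $\tau\le\infty$ be the last round in which all these holds are running. By (9) and a union bound over $m$, it suffices to show
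$$\mathbb P(\mathcal G,\ \mathcal E_m,\ \tau\ge s_{m+1},\ \sigma>t_1)\le e^{-m/P}.$$

On $\mathcal E_m$, we have $k\sum_ip_i^t\le\Delta/4$ throughout $[t_1,\tau]$. Every interval $J\subseteq[t_1,\tau]$ satisfies
$$\sum_{t\in J}\sum_ip_i^t\le4n\sqrt{W|J|}.\tag{11}$$
We distinguish three cases, determined at time $t_1$.

**Case 1: some $r_i(\cdot,\pi_{-i})$ is not constant on $S_i$.** Take $J=[t_1,s_{m+1})$. By Lemma 5.1(b), (8) and (11), on the event in question some action has statistic at least
$$|J|\Delta/M-\sqrt{|J|}\,\big(8kn\sqrt W+W+\log s_{m+1}\big).$$
Since $|J|\ge2^{m^2}$ and $m\ge W\ge P$, this triggers (T2) before round $s_{m+1}$. So the case cannot occur.

**Case 2: each function is constant on its anchor, but the profile is not stable.** Then some $i$ and $a\notin S_i$ satisfy $r_i(a,\pi_{-i})\ge r_i(\pi)$. By (3) and (8), the positive process $\langle L_i,v(a)\rangle$ has drift at most $2\sum_{i'}p_{i'}^t$ through round $\tau$.

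In every hold round, $\mathbb E|\hat g|\le2D$. Thus the expected value of this process at $t_1$, restricted to the present case of $\mathcal E_m$, is at most $n(4W^3+2Dt_1)$. By (11), its expected value when stopped at $\min\{s_{m+1},\tau+1\}$ is at most $Ps_m$.

If $\tau\ge s_{m+1}$, Lemma A.1(a) shows that this value is at least
$$\frac{s_{m+1}-s_m}{W+\log s_{m+1}}.$$
Markov's inequality bounds the probability by $Pm^24^{-m}$.

**Case 3: the profile is stable.** All rounds in $[t_1,\tau]$ are calm. So $\sigma>t_1$ requires a test to fire at a finite round $t=\tau\ge s_{m+1}$.

It cannot be (T3), which would raise a counter above $W$.

For (T2), split a candidate interval $J$ at $t_1$. The earlier part contributes at most $\sqrt{|J|}(c+\log t_1)^4$, since the test did not fire at $t_1-1$. By (8) and (11), the later part contributes at most
$$\sqrt{|J|}\,\big(8kn\sqrt W+W+\log t\big)\le\sqrt{|J|}\log^3t.$$
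As $\log t\ge\log t_1+1$, the total is at most $\sqrt{|J|}(c+\log t)^4$. So (T2) does not fire.

For (T1), apply Lemma A.1(c) at round $t_1$. There $u_1\le3s_m$ and $\Phi_1\le H_{u_1}$, and we may take $u_2=4^ms_m$. The probability that it fires for some player is at most
$$n\big(3\cdot4^{-m}\big)^\eta\big(1+2\log u_2+4/\eta\big)\le e^{-m/P}.$$
This completes the proof. ∎

## D Proof of Theorem 1(a)

With $\delta_j=2^{-20j}$, Lemmas 5.2 and 5.3 give, for $y\ge1$,
$$\mathbb P(C_\infty>y)\le Py^{-20},\qquad\mathbb P(\log\sigma>y)\le Py^{-10}.$$
Put $W=\max\{C_\infty,Y,\log\sigma\}$. Together with (9), these bounds yield
$$\mathbb EC_\infty^{12}+\mathbb EY^{12}+\mathbb EW^9\le P.\tag{12}$$

We bound the terms of (7). Fallback occurs in epoch $j$ only if $C_\infty>2^j$, so the first term is at most $P\sum_j2^{10j}2^{-20j}\le P$. The second is at most $5k\,\mathbb EC_\infty^6\le P$.

**Exploration.** Rounds that are not calm precede $\sigma$. By (6), they contribute at most $8W^4$ to $\sum_t|x_i^t|$.

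Sum Lemma A.1(b) over the calm rounds up to $T$. Calmness of round $t$ is $\mathcal H_t$-measurable, so the terms $\chi$ have total expectation zero.

A maximal run of calm rounds ends only when some hold ends, so there are at most $nC_\infty$ runs. Each starts by time $\sigma$, and its potential differences telescope to at most $2W$. Also, the sum of $1/u$ is at most $\log(1+T)$ over the final hold, and at most $W\log(1+\sigma)$ over the earlier holds. By (12),
$$\mathbb E\sum_{t\le T}|x_i^t|\le\frac{81D}{\gamma^2}\log(1+T)+P=\frac{648k^2F^3}{\Delta^2}\log(1+T)+P.\tag{13}$$

**Comparators inside the anchor.** We split $\sum_{t\le T}\bar z_i^t(a)$ into three parts.

First consider the epochs with $2^j<C_\infty$. By (T3) and the definition of $Y$, each contributes at most
$$\Theta_j+6kF+\sqrt{T_j}\,(Y+\log T_j).$$
Their total is at most $PC_\infty^{11}Y$.

The remaining rounds before $\sigma$ contain no Fallback. They contribute at most $PW^9$ by Lemma C.1.

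From $\sigma$ on, the anchors are stable, and (8) gives $\bar z_i^t(a)\le2k\sum_{i'\ne i}|x_{i'}^t|$.

The first two parts have expectation at most $P$, by (12). Substituting into (7) and using (13),
$$\mathrm{Regret}_i(T)\le2nk\cdot\frac{648k^2F^3}{\Delta^2}\log(1+T)+P.\qquad∎$$

## E Proof of Theorem 2

Both schedules are summable. Lemmas 5.2 and 5.3 therefore give $C_\infty<\infty$ and $\sigma<\infty$ almost surely. Let $\omega^\ast=\pi^\sigma$, which is a Nash equilibrium. For $t\ge\sigma$, Lemma A.1(a) gives
$$\|\omega_i^t-\omega_i^\ast\|_1\le2|x_i^t|\le\frac{2(C_\infty+\log t)^2}{t-\sigma+1}.$$
This proves the first bound.

Let $V_T=\sum_{t\le T}|x_i^t|$. The sum of $\chi$ over calm rounds is a martingale with predictable variation at most $19V_T$. By the strong law for square-integrable martingales, it is $o(V_T)+O(1)$ almost surely. Summing Lemma A.1(b) from $\sigma$ gives
$$\gamma V_T\le\frac{81D}\gamma\log(1+T)+o(V_T)+O(1),$$
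which proves the second bound. The final statement follows because the largest gain from a deviation is Lipschitz in $\omega$ and vanishes at $\omega^\ast$. ∎

## F Proof of Theorem 3

In these games, a player's observations do not depend on the other players. Let $\mathbb P_\theta$ be the law of her history. We use the data-processing bound
$$\mathbb P(E)\log\frac1{\mathbb P'(E)}\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log2.\tag{14}$$

**(a)** Under $\mathbb P_0$, some facility $f$ has limiting probability at least $1/2$ on an event of positive probability. Let $\tau$ be the first $t\ge t_0$ at which $f$ has been played fewer than $t/3$ times. By the martingale strong law, we can choose $t_0$ so that $p=\mathbb P_0(\tau=\infty)>0$.

Let $|\theta_j|=2^{-j^2}$, with the sign that makes $f$ the worse facility. Put
$$\alpha=p^2/16,\qquad s_j=\lfloor\alpha/\theta_j^2\rfloor,\qquad t_j=\lfloor\alpha\log j/\theta_j^2\rfloor.$$
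The divergence of $\mathbb P_\theta$ from $\mathbb P_0$ over $t$ rounds is at most $4\theta^2t$. Pinsker's inequality gives $\mathbb P_{\theta_j}(\tau>s_j)\ge p/2$.

Suppose $\mathcal R(T)=o(\sqrt{T\log\log T})$. Since $\log\log t_j=O(\log j)$,
$$\mathbb P_{\theta_j}(\tau>t_j)\le\frac{3\mathcal R(t_j)}{|\theta_j|t_j}\longrightarrow0.$$
So for large $j$, the event $E_j=\{s_j<\tau\le t_j\}$ has $\mathbb P_{\theta_j}(E_j)\ge p/4$. By (14),
$$\mathbb P_0(E_j)\ge2^{-4/p}j^{-16\alpha/p}\ge2^{-4/p}/j.$$
These events are disjoint for large $j$, but their probabilities have infinite sum. This is a contradiction.

**(b)** We follow the change of measure of Lai and Robbins (1985). Let $N_T$ count plays of the second facility. Fix $\epsilon>0$, and put $m=\lfloor\epsilon\log T\rfloor$ and $E=\{N_T\le m\}$. Then
$$\mathbb P_{1/4}(E)\le\frac{4\mathcal R(T)}{T-m}=O(T^{\beta-1}).$$

Stop the history at $T$, or just before the $(m+1)$-st reward of that facility is observed, whichever comes first. This stopped history determines $E$, and its divergence between $\theta=-1/4$ and $\theta=1/4$ is at most $m$. By (14),
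$$\limsup_{T\to\infty}\mathbb P_{-1/4}(N_T\le\epsilon\log T)\le\frac{\epsilon}{1-\beta}.$$

Taking $\epsilon=(1-\beta)/2$ gives regret $\Omega(\log T)$. Letting $\epsilon\to0$ shows that $N_T=o(\log T)$ has probability zero. By Lévy's conditional Borel–Cantelli lemma, $\sum_{t\le T}\|\omega_i^t-\omega_i^\ast\|_1=o(\log T)$ implies $N_T=o(\log T)$ almost surely. So that event also has probability zero. ∎
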